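\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\RS}{\mathrm{RS}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Almeida-Thouless line in the Sherrington-Kirkpatrick model with arbitrary bounded spins and a sufficiently strong Gaussian field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Sherrington-Kirkpatrick model at inverse temperature $\beta$ with a centered Gaussian external field of variance $h^2$. Each site carries one of finitely many arbitrary, compactly supported spin distributions. We prove that if $h^2\geq 8\beta$, then the replica symmetric formula is exact if and only if the Almeida-Thouless condition holds at one of its optimizers. When only a fraction $p$ of the spins are not Ising, it is enough that $h^2+\beta^2q\geq 250\beta p^{1/3}$, where $q$ is the replica symmetric overlap. The case $p=0$ contains the theorems of Chen and Lopatto. An example shows that, for small $p$, this threshold is optimal up to the constant factor.
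\end{abstract}

\section{Introduction and main results}

The free energy of the Sherrington-Kirkpatrick (SK) model \cite{SK} is given at every temperature by the Parisi formula, proved by Guerra \cite{Guerra} and Talagrand \cite{Tal06}. A basic question is when this formula reduces to the replica symmetric one. De Almeida and Thouless \cite{AT} predicted that this happens exactly when the replica symmetric solution is locally stable. The boundary of the stability region is called the AT line.

For Ising spins, Toninelli \cite{Ton} showed that the AT condition is necessary, and Talagrand \cite{Tal11} and Jagannath-Tobasco \cite{JT} obtained sufficiency on large parts of the predicted region. W.-K. Chen \cite{Chen21} proved the prediction for a centered Gaussian external field, and Kim \cite{Kim} extended this to convex multi-species models. Lopatto \cite{Lop} then settled the case of a deterministic field; see also \cite{Lop2} for the Parisi measure beyond the line. The proofs in \cite{Chen21,Lop} use the explicit form of the function $\log\cosh$. For general bounded spins, replica symmetry at high temperature was studied by Carmona \cite{Car}, and the Parisi formula is due to Panchenko \cite{Pan05}. The latter work also contains numerical evidence, for the Ghatak-Sherrington model \cite{GS} at fixed self-overlap, that local stability need not imply replica symmetry. For mixed $p$-spin interactions, such a failure was proved by Mourrat and Schertzer \cite{MS}.

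Here we show that a Gaussian field of a universal size makes the AT condition exact for every bounded spin distribution. Let $\nu$ be a random probability measure on an interval $[-D,D]$ that takes finitely many values, and let $\nu_1,\nu_2,\ldots$ be i.i.d.\ copies of it. Nothing else is assumed. In particular $\nu$ may be non-random, and a deterministic external field or a crystal field can be absorbed into it. The fraction of non-Ising spins is
$$
p=\p\bigl(\supp\nu\neq\{-1,1\}\bigr).
$$
For $\beta>0$ and $h\geq0$, the Hamiltonian and the limiting free energy are
\begin{align*}
-H_N(\sigma)&=\frac{\beta}{\sqrt N}\sum_{1\leq i<j\leq N}g_{ij}\sigma_i\sigma_j+h\sum_{i=1}^N\xi_i\sigma_i,\\
F&=\lim_{N\to\infty}\frac1N\e\log\int e^{-H_N(\sigma)}\prod_{i=1}^N\nu_i(d\sigma_i).
\end{align*}
Throughout, $g_{ij},\xi_i,\xi,z$ are standard Gaussian variables, independent of each other and of the spin distributions.

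We recall the Parisi formula. Let $\alpha$ be the distribution function of a finitely supported probability measure on $[0,\infty)$, and let $u\in\R$. Let $\Phi_\alpha$ solve
\begin{align}\label{pde}
\partial_s\Phi_\alpha=-\frac{\beta^2}{2}\bigl(\partial_{xx}\Phi_\alpha+\alpha(s)(\partial_x\Phi_\alpha)^2\bigr),\qquad s\geq0,
\end{align}
with $\Phi_\alpha(s,x)=\log\int e^{\sigma x+\beta^2(u-s)\sigma^2/2}\nu(d\sigma)$ for all large $s$. Put
$$
\cP(u,\alpha)=\e\Phi_\alpha(0,h\xi)+\frac{\beta^2}{2}\int_0^\infty s(1-\alpha(s))ds-\frac{\beta^2u^2}{4},
\qquad \cP(u)=\inf_\alpha\cP(u,\alpha).
$$
The Parisi formula for convex multi-species models (\cite[Proposition 6.1]{HBC}; see also \cite[Proposition 8.1]{CM}) states in our setting that\footnote{The species are the values of $\nu$. After expanding the square, $\beta^2|\sigma|^4/(4N)$ is the self-overlap correction of these references, and multiples of $|\sigma|^2$ are absorbed into the spin distributions. The Gaussian field is a constant enrichment path. Up to a bounded term, the covariance of the interaction depends only on the sum of the species overlaps, so the functional depends only on the law $\alpha$ of this sum.}
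\begin{align}\label{parisi}
\lim_{N\to\infty}\frac1N\e\log\int\exp\Bigl(-H_N(\sigma)-\frac{\beta^2N}{4}\Bigl(\frac{|\sigma|^2}{N}-u\Bigr)^2\Bigr)\prod_{i=1}^N\nu_i(d\sigma_i)=\cP(u).
\end{align}
The penalty can be removed as in \cite{MP}. It is nonnegative, and for each $\sigma$ it is at most $\beta^2N\delta^2/4$ for some $u$ in a fixed $\delta$-net of $[0,D^2]$. As $\cP$ is upper semicontinuous, this gives
$$
F=\max_{u\in\R}\cP(u)=\max_{0\leq u\leq D^2}\cP(u).
$$

The replica symmetric ansatz is $\alpha=1_{[q,\infty)}$ with $q\geq0$. Its value is
$$
S(u,q)=\e\log\int e^{(h\xi+\beta z\sqrt q)\sigma+\beta^2(u-q)\sigma^2/2}\nu(d\sigma)-\frac{\beta^2}{4}(u^2-q^2),
$$
and therefore
$$
F\leq F_{\RS}:=\max_{0\leq u\leq D^2}\ \min_{q\geq0}S(u,q).
$$
We call $(u,q)$ an \emph{optimal pair} if $u$ attains this maximum and $q$ minimizes $S(u,\cdot)$. Write $\langle\cdot\rangle$ for the single-spin Gibbs average associated with the integral in $S(u,q)$. Since $\partial_qS=\beta^2(q-\e\langle\sigma\rangle^2)/2$, every minimizer of $S(u,\cdot)$ satisfies
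\begin{align}\label{fix}
q=\e\langle\sigma\rangle^2.
\end{align}
The AT condition is
\begin{align}\label{at}
\beta^2\e\bigl(\langle\sigma^2\rangle-\langle\sigma\rangle^2\bigr)^2\leq1.
\end{align}

\begin{theorem}\label{thm1}
Let $\beta>0$ and $h\geq0$.
\begin{itemize}
\item[(i)] Suppose that $u\in\R$ and $q\geq0$ satisfy \eqref{fix} and
\begin{align}\label{cond}
h^2+\beta^2q\geq\beta\min\bigl(8,\,250p^{1/3}\bigr).
\end{align}
Then $1_{[q,\infty)}$ minimizes $\cP(u,\cdot)$ if and only if \eqref{at} holds.
\item[(ii)] Suppose that every optimal pair satisfies \eqref{cond}, as is the case if $h^2\geq8\beta$ or $p=0$. Then $F=F_{\RS}$ if and only if some optimal pair satisfies \eqref{at}.
\end{itemize}
\end{theorem}

For $p=0$, condition \eqref{cond} always holds and the optimal $u$ is $1$. The uniform measure on $\{-1,1\}$ then gives the theorem of \cite{Chen21}, and a biased measure with $h=0$ gives that of \cite{Lop}. Our contribution is the case $p>0$, where no symmetry or correlation inequality is required and the constant $8$ depends neither on $\nu$ nor on $D$. If the field is written as $h=\beta H$ with $H>0$, the AT condition is thus exact for every bounded spin distribution at all temperatures $1/\beta\leq H^2/8$. Without any Gaussian field, part (i) applies as soon as $\beta q\geq8$.

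We have not optimized the constants in \eqref{cond}. The next result shows that the condition cannot be dropped and that the order $p^{1/3}$ is correct.

\begin{theorem}\label{thm2}
There are $c,p_0>0$ with the following property. For every $p\in(0,p_0)$, there is a model with even spin distributions, a fraction $p$ of non-Ising spins, $\beta=1$ and $h>0$, in which every optimal pair satisfies $h^2+\beta^2q\geq c\beta p^{1/3}$ and the strict form of \eqref{at}, and yet $F<F_{\RS}$.
\end{theorem}

Section \ref{sec2} reduces both theorems, as in \cite{Chen21}, to a question about a one-dimensional diffusion. Theorem \ref{thm1} is proved in Section \ref{sec3}. The main step there is Proposition \ref{prop2}, which rests on a weighted $L^3$ estimate for the density of the diffusion that is uniform over all spin distributions. Section \ref{sec4} constructs the example for Theorem \ref{thm2}.

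\section{Preliminary results}\label{sec2}

By the Cole-Hopf transformation, $\Phi_\alpha$ and $\cP(u,\alpha)$ are well defined for every nonnegative step function $\alpha$ that equals $1$ for large $s$, and the $x$-derivatives of $\Phi_\alpha$ are bounded. Let $W$ be an independent Brownian motion and set
\begin{align*}
dY_s&=\beta^2\alpha(s)\partial_x\Phi_\alpha(s,Y_s)ds+\beta dW_s,\qquad Y_0=h\xi,\\
\phi_\alpha(s)&=\e\bigl(\partial_x\Phi_\alpha(s,Y_s)\bigr)^2.
\end{align*}
The following inequality combines the convexity theorem of \cite{AC} with the directional derivative of \cite{Chen17,JT}. We include the short control argument because our spins are general.

\begin{proposition}\label{prop1}
For any two such step functions $\alpha$ and $\tilde\alpha$,
$$
\cP(u,\tilde\alpha)-\cP(u,\alpha)\geq\frac{\beta^2}{2}\int_0^\infty(\tilde\alpha(s)-\alpha(s))(\phi_\alpha(s)-s)ds.
$$
\end{proposition}

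\begin{proof}
Choose $T$ so that both functions equal $1$ on $[T,\infty)$. The process $M_s=\partial_x\Phi_\alpha(s,Y_s)$ is a bounded martingale. Let $\tilde Y_s=h\xi+\beta^2\int_0^s\tilde\alpha M+\beta W_s$. By \eqref{pde}, the drift of $\Phi_{\tilde\alpha}(s,\tilde Y_s)$ is
$$
\beta^2\tilde\alpha\Bigl(M\partial_x\Phi_{\tilde\alpha}-\frac12(\partial_x\Phi_{\tilde\alpha})^2\Bigr)\leq\frac{\beta^2}{2}\tilde\alpha M^2.
$$
Hence
$$
\e\Phi_{\tilde\alpha}(0,h\xi)\geq\e\Phi_\alpha(T,\tilde Y_T)-\frac{\beta^2}{2}\int_0^T\tilde\alpha\phi_\alpha,
$$
with equality when $\tilde\alpha=\alpha$. Since $\Phi_\alpha(T,\cdot)$ is convex,
$$
\e\Phi_\alpha(T,\tilde Y_T)-\e\Phi_\alpha(T,Y_T)\geq\e M_T(\tilde Y_T-Y_T)=\beta^2\int_0^T(\tilde\alpha-\alpha)\phi_\alpha.
$$
The assertion follows from the last two displays.
\end{proof}

Fix $(u,q)$ satisfying \eqref{fix}. Let $\tau=h^2+\beta^2q$, and let $\mu$ be the random probability measure proportional to $e^{\beta^2(u-q)\sigma^2/2}\nu(d\sigma)$. For $t\geq0$ define
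$$
K_t(x)=\log\int e^{\sigma x-t\sigma^2/2}\mu(d\sigma),\qquad m_t=K_t',\qquad v_t=K_t'',
$$
where primes on functions of $(t,x)$ denote $x$-derivatives. When $\alpha=1_{[q,\infty)}$, the process $X_t=Y_{q+t/\beta^2}$ solves, for another Brownian motion $W$,
$$
dX_t=m_t(X_t)dt+dW_t,
$$
and $X_0\sim N(0,\tau)$ is independent of $\mu$. Put
$$
\chi(t)=\e v_t(X_t),\qquad\Lambda(t)=\e v_t(X_t)^2,\qquad Q(t)=\e m_t(X_t)^2-\e m_0(X_0)^2.
$$
These definitions, Lemma \ref{lem1} and Proposition \ref{prop2} below make no use of \eqref{fix}. They apply to any $\tau$ and any random $\mu$ with finitely many compactly supported values. In this notation, \eqref{at} reads $\Lambda(0)\leq\beta^{-2}$.

\begin{lemma}\label{lem1}
We have
\begin{align}
Q(t)&=\int_0^t\Lambda(s)ds=\chi(0)-\chi(t)\leq\sqrt{\Lambda(0)},\label{Q}\\
\Lambda'(t)&=\e\bigl(v_t'(X_t)^2-2v_t(X_t)^3\bigr).\label{dL}
\end{align}
Given $\mu$ and $X_0$, the variable $X_t$ can be realized as $X_0+t\sigma+W_t$, where $\sigma$ has law $e^{\sigma X_0-K_0(X_0)}\mu(d\sigma)$ and is independent of $W$. In this realization, $v_t(X_t)=\mathrm{Var}(\sigma\,|\,\mu,X_0,X_t)$.
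\end{lemma}

\begin{proof}
The function $e^{K_t}$ solves the backward heat equation, so
\begin{align}\label{mv}
\partial_tm=-\frac{v'}2-mv,\qquad\partial_tv=-\frac{v''}2-mv'-v^2.
\end{align}
Along $X$, It\^o's formula gives $dm=v\,dW$ and $dv=-v^2dt+v'dW$. This proves \eqref{Q} and \eqref{dL}, the inequality being $\chi(0)\leq\sqrt{\Lambda(0)}$. Next, $X$ is the Doob transform of Brownian motion by $e^{K_t}$. If $\gamma_t$ is the $N(0,t)$ density, the conditional density of $X_t$ is therefore
$$
\gamma_t(x-X_0)e^{K_t(x)-K_0(X_0)}=\int\gamma_t(x-X_0-t\sigma)e^{\sigma X_0-K_0(X_0)}\mu(d\sigma).
$$
The last assertion is Bayes' formula.
\end{proof}

\begin{lemma}\label{lem2}
If $Q(t)\leq t/\beta^2$ for all $t\geq0$, then $\cP(u)=S(u,q)$. If $\int_0^T(Q(t)-t/\beta^2)dt>0$ for some $T>0$, then $\cP(u)<S(u,q)$.
\end{lemma}

\begin{proof}
Let $\alpha=1_{[q,\infty)}$. By \eqref{fix}, $\phi_\alpha(q+t/\beta^2)=q+Q(t)$. The first hypothesis gives $\phi_\alpha(s)\leq s$ for $s\geq q$, and also $\beta^2\Lambda(0)\leq1$. For $s<q$, equation \eqref{pde} is the backward heat equation, and Jensen's inequality yields
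$$
\phi_\alpha'(s)=\beta^2\e\bigl(\partial_{xx}\Phi_\alpha(s,Y_s)\bigr)^2\leq\beta^2\Lambda(0)\leq1.
$$
Thus $\phi_\alpha(s)\geq s$ on $[0,q]$. The integrand in Proposition \ref{prop1} is then nonnegative for every distribution function $\tilde\alpha$.

For the second statement, let $\alpha_\theta$ equal $\theta>0$ on $[q,q+T/\beta^2)$ and equal $\alpha$ elsewhere. The function $\theta\mapsto\cP(u,\alpha_\theta)$ is smooth. By Proposition \ref{prop1}, it has a supporting line at $\theta=1$ with slope $\frac12\int_0^T(Q(t)-t/\beta^2)dt>0$. This slope is its derivative, so $\cP(u,\alpha_\theta)<S(u,q)$ for $\theta$ slightly below $1$. For such $\theta$, $\alpha_\theta$ is a distribution function.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec3}

We first bound $Q$ for arbitrary spins, then prove a bound for Ising spins that remains useful for small $\tau$, and finally combine the two. For $k,t\geq0$, write
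\begin{align}\label{ek}
e_k(t)=\int_0^t(1-e^{-ks})ds=kt^2\int_0^1(1-s)e^{-kts}ds.
\end{align}
Then $0\leq e_k(t)\leq\min(t,kt^2/2)$, and $e_k(t)\geq kt^2/6$ when $kt\leq4$.

\begin{proposition}\label{prop2}
Let $\tau>0$ and $k=\sqrt{\Lambda(0)}$. For $0\leq t\leq\tau/8$,
\begin{align}\label{key}
Q(t)\leq k^2t+\frac13\Bigl(\frac{25}{\tau^2}-k^2\Bigr)e_k(t).
\end{align}
\end{proposition}

The proof follows the level curves of the magnetization $m_t$. This amounts to passing to the Legendre transform of the Parisi PDE, which also appears in \cite{CPS}. The constants come only from Pearson's inequality between skewness and kurtosis \cite{Pea} and from Gaussian integrals. Step 3 is an instance of the exponential weight method for heat kernels \cite{Dav}.

\begin{proof}
Replacing $\sigma,x,t$ by $\sqrt\tau\sigma,\ x/\sqrt\tau,\ t/\tau$ multiplies $Q$ and $k$ by $\tau$ and preserves \eqref{key}. So we may take $\tau=1$ and $t\leq1/8$. Point masses contribute nothing to $Q$ or $\Lambda$. We therefore assume $k>0$, and in Steps 1--3 we fix a value of $\mu$ that is not a point mass. Let $\gamma=\gamma_1$, and let $f=f_t(x)>0$ be the density of $X_t$. It satisfies $\partial_tf=f''/2-(mf)'$ and $f_0=\gamma$.

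\smallskip
\emph{Step 1: level curves.} The functions $v,v',v''$ are the second, third and fourth cumulants of a tilt of $\mu$. The Cauchy-Schwarz inequality for the covariance of $\sigma-m$ and $(\sigma-m)^2$ gives Pearson's inequality $(v')^2\leq v(v''+2v^2)$. In terms of $A=v'/v$, this is
\begin{align}\label{pearson}
A'\geq-2v.
\end{align}
Both $A$ and $A'$ are bounded, since $\mu$ has compact support. Let
$$
c=m+\frac A2,\qquad\cD=\partial_t+c\,\partial_x.
$$
From \eqref{mv}, \eqref{pearson} and the equation for $f$,
\begin{align}\label{transport}
\cD m=0,\qquad\cD v=-c'v\leq0,\qquad\cD f=\frac{(vf')'}{2v}-vf.
\end{align}
Each $m_t$ is an increasing bijection from $\R$ onto the interior of the convex hull of $\supp\mu$. We can thus define $y=y_t(x)$ by $m_0(y)=m_t(x)$. By \eqref{transport}, $v$ is nonincreasing along the level curves of $m$. Hence
\begin{align}\label{y}
\cD y=0,\qquad0<y'=\frac{v_t(x)}{v_0(y)}\leq1.
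\end{align}
Changing variables from $x$ to $y$, we obtain for $j\geq1$ that
\begin{align}\label{static}
\int v^j\gamma(y)\,dx\leq\int v_0^j\gamma\,dx.
\end{align}

Let $\omega=\omega_t(x)$ be a positive weight, and put $L=\omega'/\omega$ and $R=f'/f$. Using $\partial_tv+(cv)'=0$, then \eqref{transport} and an integration by parts, we get
\begin{align}\label{energy}
\frac d{dt}\int\omega f^3v\,dx=\int\cD(\omega f^3)v\,dx
=\int\Bigl(\frac{\cD\omega}{\omega}-3v-\frac32LR-3R^2\Bigr)\omega f^3v\,dx.
\end{align}
There are no boundary terms for the weights used below. Indeed, Lemma \ref{lem1} shows that $f$ and its first two $x$-derivatives are at most $C\exp(C|x|-x^2/(2+2t))$ in absolute value, for some $C$ depending on $\mu$. A product of three of them is thus at most $C\exp(C|x|-4x^2/3)$. On the other hand $|y|\leq|x|+C$, so our weights and their first derivatives are $O(e^{5x^2/4})$.

\smallskip
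\emph{Step 2: the main energy estimate.} Define
$$
J_0(t)=\int\frac{y^4vf^3}{\gamma(y)^2}dx,\qquad
J_1(t)=\int\frac{v^2f^3}{\gamma(y)^2}dx,\qquad
J_2(t)=\int\frac{v^3f^3}{\gamma(y)^2}dx.
$$
Take $\omega=v/\gamma(y)^2$ in \eqref{energy}. Then $\cD\omega\leq0$ and $L=A+2r$, where $r=yy'$. The integral of $(A\omega f^3v)'$ vanishes, that is,
$$
\int\bigl(A'+A(2A+2r+3R)\bigr)\omega f^3v\,dx=0.
$$
Subtract half of this identity from \eqref{energy} and use \eqref{pearson}. The result is
$$
J_1'(t)\leq\int\bigl(-2v-3R^2-3(A+r)R-A^2-Ar\bigr)\omega f^3v\,dx.
$$
Now
$$
3R^2+3(A+r)R+A^2+Ar+r^2=3\Bigl(R+\frac{A+r}2\Bigr)^2+\frac{(A-r)^2}4\geq0,
$$
and $r^2\leq y^2$ by \eqref{y}. Together with $vy^2\leq v^2+y^4/4$, this gives
\begin{align}\label{J1}
J_1'(t)\leq\int(y^2-2v)\frac{v^2f^3}{\gamma(y)^2}dx\leq-J_2(t)+\frac14J_0(t).
\end{align}

\smallskip
\emph{Step 3: the error term.} Define $a(t)$ by
$$
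\frac1{a(t)}=\frac{10}{11}-\frac34\Bigl(\frac18-t\Bigr).
$$
Then $\dot a=-3a^2/4$ and $11/10\leq a(t)\leq a(0)=352/287<5/4$. For $\omega=e^{a(t)y^2}$, we have $\cD\omega/\omega=-3a^2y^2/4$ and, by \eqref{y},
$$
-\frac32LR-3R^2\leq\frac3{16}L^2\leq\frac34a^2y^2.
$$
So \eqref{energy} shows that $\int e^{ay^2}f^3v\,dx$ is nonincreasing. Since $y^4\leq(20/e)^2e^{y^2/10}$, it follows from this and the Cauchy-Schwarz inequality that
\begin{align}\label{J0}
J_0(t)\leq\Bigl(\frac{20}e\Bigr)^2\int v_0e^{(a(0)-1)x^2}\gamma\,dx
\leq\Bigl(\frac{20}e\Bigr)^2\Bigl(\frac{287}{27}\Bigr)^{1/4}\Bigl(\int v_0^2\gamma\,dx\Bigr)^{1/2}.
\end{align}
The constant on the right is less than $54.2\times1.81<100$.

\smallskip
\emph{Step 4: averaging over $\mu$.} Set $J_i=0$ if $\mu$ is a point mass. As $\e J_1(0)=k^2$, the bounds \eqref{J1} and \eqref{J0} and Jensen's inequality imply
\begin{align}\label{sum}
\e J_1(t)+\int_0^t\e J_2(s)ds\leq k^2+25kt.
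\end{align}
Apply H\"older's inequality to $\Lambda(t)=\e\int v^2f\,dx$ in two ways. By \eqref{static},
\begin{align*}
\Lambda(t)^3&\leq\e J_1(t)\Bigl(\e\int v^2\gamma(y)dx\Bigr)^2\leq k^4\,\e J_1(t),\\
\Lambda(t)^3&\leq\e J_2(t)\Bigl(\e\int v^{3/2}\gamma(y)dx\Bigr)^2\leq k^3\,\e J_2(t).
\end{align*}
Let $Z(t)=\int_0^t(\Lambda(s)^3/k^6-1)ds$. Inserting these bounds into \eqref{sum} gives $Z'+kZ\leq(25/k-k)t$, and hence $Z(t)\leq(25/k^2-1)e_k(t)$. Finally, $x\leq1+(x^3-1)/3$ for $x\geq0$, so \eqref{Q} gives $Q(t)\leq k^2(t+Z(t)/3)$. This is \eqref{key}.
\end{proof}

If $\supp\mu=\{-1,1\}$, then $m_t(x)=\tanh(x+\eta)$ for some $\eta\in\R$ depending on $\mu$. The next estimate treats this case. Its starting point, the representation of the density through the heat semigroup and a $\cosh$ factor, is taken from \cite[Section 5]{Lop}.

\begin{proposition}\label{prop3}
Suppose that $\supp\mu=\{-1,1\}$ almost surely, that $\tau>0$, and that $\ell\geq\e m_0(X_0)^2/\tau$. Then there is $\kappa\in[1,2.2]$ such that
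$$
\Lambda'(t)\leq\kappa\sqrt\ell\,\bigl(0.9\,\ell-\Lambda(t)\bigr)\qquad\text{for all }t\geq0.
$$
\end{proposition}

\begin{proof}
Shift $X$ by $\eta$ and multiply it by an independent random sign. We may then assume that $dX_t=\tanh X_t\,dt+dW_t$ and $X_0=\eta+\sqrt\tau z$ with $\eta$ symmetric. Thus $\Lambda(t)=\e\sech^4X_t$. With $B(t)=\e\sech^6X_t$, formula \eqref{dL} becomes
\begin{align}\label{ising}
\Lambda'=4\Lambda-6B=\frac43G-\frac23B,\qquad G:=3\Lambda-4B.
\end{align}
Since $4s^2-6s^3\leq1/3$ for $s\geq0$ and $\Lambda\leq1$, the assertion holds with $\kappa=1$ if $\ell\geq16/9$. From now on $\ell<16/9$.

Let $f$ be the even density of $X_0$, let $w=f\sech$, and let $T_t$ denote convolution with $\gamma_t$. The density of $X_t$ is $e^{-t/2}\cosh\cdot\,T_tw$. The function $\psi=\tanh\cdot\sech^3$ satisfies $\psi'=4\sech^5-3\sech^3$, so integration by parts gives
$$
G=2e^{-t/2}\int_0^\infty(T_t\psi)w'dx.
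$$
On odd functions, $T_t$ preserves positivity on $(0,\infty)$. On this half-line we have $0\leq\psi\leq\tanh$ and $\tanh''\leq0$, hence $0\leq T_t\psi\leq T_t\tanh\leq\tanh$. We also have $w'\leq(f')_+$ there. Consequently
\begin{align}\label{G}
G\leq2\int_0^\infty(T_t\psi)(f')_+dx.
\end{align}

Put $q_1=\e\tanh^2z$. From $1-q_1=\e z\tanh z\leq\sqrt{q_1}$ we get $\sqrt{q_1}\geq(\sqrt5-1)/2>0.618$. Since $|X_0|$ stochastically dominates $\sqrt\tau|z|$ and $\tanh$ is concave on $[0,\infty)$,
\begin{align}\label{ell}
\ell\tau\geq\e\tanh^2(\sqrt\tau z)\geq q_1\min(\tau,1).
\end{align}

Suppose that $\tau\geq1$. As $f'(0)=0$ and $\sup\gamma''=2\gamma(\sqrt3)<0.179$, we have $f'(x)\leq0.179\,\tau^{-3/2}x$ for $x\geq0$. Also $\int_0^\infty xT_t\psi\,dx=\int_0^\infty x\psi\,dx=\pi/12$. By \eqref{G} and \eqref{ell},
$$
G\leq\frac\pi6\cdot\frac{0.179}{0.618^3}\,\ell^{3/2}\leq\frac25\ell^{3/2}.
$$
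Moreover $B\geq\Lambda^{3/2}\geq\sqrt\ell(3\Lambda-\ell)/2$. Now \eqref{ising} gives $\Lambda'\leq\sqrt\ell(13\ell/15-\Lambda)$, and we can take $\kappa=1$.

Suppose that $\tau<1$. By \eqref{G},
$$
G\leq\int_0^\infty\tanh x\,(|f'|+f')dx\leq\frac12\Bigl(\frac{\e|z\tanh X_0|}{\sqrt\tau}-\chi(0)\Bigr)\leq\frac{\sqrt\ell-\chi(0)}2.
$$
We have $\chi(0)+B\geq\chi(t)+B\geq2\Lambda$, and $\sqrt\ell>0.618$ by \eqref{ell}. Therefore
$$
\Lambda'\leq\frac23\bigl(\sqrt\ell-2\Lambda\bigr)\leq\frac43(0.9\,\ell-\Lambda).
$$
We take $\kappa=4/(3\sqrt\ell)$, which lies in $[1,2.2]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We begin with (i). If \eqref{at} fails, then $Q'(0)>\beta^{-2}$, and Lemma \ref{lem2} with a small $T$ gives $\cP(u)<S(u,q)$.

Assume \eqref{at}. By Lemma \ref{lem2}, it suffices to show that $Q(t)\leq t/\beta^2$. If $\tau=0$, then \eqref{cond} and \eqref{fix} force $p=0$ and $\eta=0$. In that case $\Lambda(t)\leq1=\Lambda(0)$ and we are done. Let $\tau>0$, and change units by writing
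$$
t=\beta\tilde t,\qquad\tau=\beta\tilde\tau,\qquad Q=\tilde Q/\beta,\qquad\Lambda=\tilde\Lambda/\beta^2.
$$
The bounds in \eqref{Q} and \eqref{key} keep their form. Dropping the tildes, we know that $\Lambda(0)\leq1$ and $\tau\geq\min(8,250p^{1/3})$, and we must prove that $Q(t)\leq t$. By \eqref{Q}, only $0<t\leq1$ needs attention.

If $\tau\geq8$, then Proposition \ref{prop2} applies to all such $t$ and gives
$$
Q(t)\leq\Lambda(0)t+\frac13(1-\Lambda(0))t\leq t.
$$

It remains to treat $250p^{1/3}\leq\tau<8$, where $p<10^{-4}$. Use the subscript $1$ for quantities conditioned on $\supp\nu=\{-1,1\}$ and the subscript $2$ for those conditioned on the complement. Thus $Q=(1-p)Q_1+pQ_2$, the second term being absent if $p=0$. In the original units, $\e m_0(X_0)^2=q\leq\tau/\beta^2$. So Proposition \ref{prop3} applies to the Ising sites with $\ell=1/((1-p)\beta^2)$. In the new units, it provides $\kappa\in[1,3]$ such that
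$$
(1-p)\Lambda_1'\leq\kappa\bigl(0.9-(1-p)\Lambda_1\bigr).
$$
Put $t_\kappa=t-e_\kappa(t)=(1-e^{-\kappa t})/\kappa$. Solving this inequality and integrating,
\begin{align}\label{Q1}
(1-p)Q_1(t)\leq(1-p)\Lambda_1(0)t_\kappa+0.9\,e_\kappa(t).
\end{align}
For $t\leq1$ and $\kappa\in[1,3]$, we have $t_\kappa\geq t/4$ and $t^2/3\leq e_\kappa(t)\leq3t^2/2$.

Let $k=\sqrt{\Lambda_2(0)}$. We claim that
\begin{align}\label{Q2}
Q_2(t)\leq k^2t_\kappa+4\cdot10^5\,\frac{t^2}{\tau^3}.
\end{align}
If $kt\geq4$, then \eqref{Q} gives $Q_2(t)\leq k\leq k^2t_\kappa$. If $t\geq\tau/8$, it gives
$$
Q_2(t)\leq k\leq k^2t_\kappa+\frac1{4t_\kappa}\leq k^2t_\kappa+\frac{512t^2}{\tau^3}.
$$
In the remaining case, Proposition \ref{prop2} and the bounds after \eqref{ek} yield
$$
\frac{Q_2(t)-k^2t_\kappa}{t^2}\leq\Bigl(\frac{3k^2}2-\frac{k^3}{36}\Bigr)+\Bigl(\frac{25k}{6\tau^2}-\frac{k^3}{36}\Bigr)\leq648+\frac{20}{\tau^3}.
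$$
As $\tau<8$, this proves \eqref{Q2}. Finally $4\cdot10^5p/\tau^3\leq4\cdot10^5/250^3<1/30$, so \eqref{Q1} and \eqref{Q2} combine to give
$$
Q(t)\leq\Lambda(0)t_\kappa+0.9\,e_\kappa(t)+\frac{t^2}{30}\leq t_\kappa+e_\kappa(t)=t.
$$
This completes the proof of (i).

We turn to (ii). If an optimal pair satisfies \eqref{at}, then (i) gives $F\geq\cP(u)=S(u,q)=F_{\RS}$. Conversely, suppose that $F=F_{\RS}$. Let $u\in[0,D^2]$ maximize $\cP$ and let $q$ minimize $S(u,\cdot)$. Then
$$
F=\cP(u)\leq S(u,q)\leq F_{\RS}=F.
$$
So $(u,q)$ is an optimal pair with $\cP(u)=S(u,q)$, and it satisfies \eqref{at} by (i).
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec4}

We add a few large spins, which are usually zero, to a nearly critical Ising model. Fix a large absolute constant $n$ and set $\rho=e^{-n}$ and $M=20n^2/\rho$. For small $\varepsilon>0$, take
$$
\beta=1,\qquad h^2=2\varepsilon^2,\qquad p=M\varepsilon^3,\qquad D=\varepsilon^{-1/2}.
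$$
With probability $1-p$, let $\nu$ be uniform on $\{-1,1\}$. Otherwise let it be proportional to
$$
\delta_0+\frac\rho2e^{-1/(2\varepsilon)}(\delta_D+\delta_{-D}).
$$

Raising $u$ by $\delta>0$ raises the terminal value of $\Phi_\alpha$ by $\delta/2$ at an Ising site, and by an amount in $[0,\delta/(2\varepsilon)]$ at any other site. The same then holds for $\Phi_\alpha(0,\cdot)$, for every $\alpha$. Comparing with the term $-u^2/4$, we see that all maximizers of $\cP$ and of $\min_qS(\cdot,q)$ lie in $I=[1-p,1+p/\varepsilon]$.

We will show that for small $\varepsilon$, every $u\in I$ and every solution $q$ of \eqref{fix} satisfy
\begin{align}\label{goal}
\tau\geq\frac\varepsilon2,\qquad\Lambda(0)<1,\qquad\int_0^{4n\varepsilon}(Q(t)-t)dt>0.
\end{align}
The first two statements are the assertions about optimal pairs, with $c=M^{-1/3}/2$. The third and Lemma \ref{lem2}, applied at a maximizer $u$ of $\cP$, give $F=\cP(u)<\min_qS(u,q)\leq F_{\RS}$.

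Take any sequence $\varepsilon\to0$ with such pairs $(u,q)$. It is enough to verify \eqref{goal} eventually along a subsequence. The non-Ising sites contribute at most $p/\varepsilon$ to \eqref{fix}, so
$$
\tau-\e\tanh^2(\sqrt\tau z)\leq(2+M)\varepsilon^2.
$$
The left side is continuous and positive for $\tau>0$, tends to infinity with $\tau$, and equals $2\tau^2+O(\tau^3)$ near $0$. Hence $\tau=O(\varepsilon)$, and we may assume that $\tau/\varepsilon\to r$.

At a non-Ising site, replace $\sigma,x,t$ by $\sqrt\varepsilon\sigma,\ x/\sqrt\varepsilon,\ t/\varepsilon$. Since $u-q=1-\tau+O(\varepsilon^2)$, the rescaled $\mu$ converges to the measure proportional to
$$
\delta_0+\frac\rho2e^{-r/2}(\delta_1+\delta_{-1}),
$$
and the rescaled $X_0$ converges in law to $\sqrt rz$. We mark the quantities of this limiting problem with a hat, and write $\hat q=\e\hat m_0(\sqrt rz)^2$. Dividing \eqref{fix} by $\varepsilon^2$ and passing to the limit gives
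\begin{align}\label{r}
2r^2=2+M\hat q.
\end{align}
In particular $r\geq1$. Let $U=\rho e^{-r/2}\cosh(\sqrt rz)$. Given $z$, the limiting spin is nonzero with probability $U/(1+U)$. We have $\e U=\rho$ and $\e U^2\leq\rho^2e^r$. Therefore
\begin{align}\label{hat}
\hat q\leq\rho^2e^r,\qquad\hat\Lambda(0)\leq\rho^2e^r,\qquad\hat\chi(0)\geq\rho-2\rho^2e^r.
\end{align}
We need a second bound on $\hat q$. Let $\zeta(x)=e^x/(1+e^x)^2$, which has integral $1$. Using $\cosh x\leq e^{|x|}$ and shifting the Gaussian variable,
$$
\hat q\leq\e\Bigl(\frac U{1+U}\Bigr)^2\leq2\rho\,\e\zeta\Bigl(\sqrt rz+\frac r2-n\Bigr)\leq\frac{2\rho}{\sqrt{2\pi r}}\leq\frac\rho{\sqrt r}.
$$
If $r\geq n/2$, this gives $M\hat q\leq80r^{3/2}$, which contradicts \eqref{r} for large $n$. Thus $r<n/2$. Then $M\hat q\leq20n^2e^{-n/2}<1$ by \eqref{hat}, and \eqref{r} shows that $1\leq r\leq2$. This proves the first statement in \eqref{goal}.

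At an Ising site $|X_t-X_0-W_t|\leq t$. Hence $\e\sech^4X_t=1-2(\tau+t)+o(\varepsilon)$, uniformly for $t\leq4n\varepsilon$. Adding the contribution of the other sites and using \eqref{hat}, we find for large $n$ that
$$
\frac{\Lambda(0)-1}\varepsilon\to-2r+M\hat\Lambda(0)\leq-2+20n^2e^{2-n}<0.
$$
This is the second statement. In the same way, with $T=4n$,
\begin{align}\label{limit}
\frac1{\varepsilon^3}\int_0^{T\varepsilon}(Q(t)-t)dt\to-rT^2-\frac{T^3}3+M\int_0^T\hat Q(t)dt.
\end{align}

We use the identity of Guo, Shamai and Verd\'u \cite{GSV}: for a square-integrable $\sigma$ independent of $W$, the mutual information between $\sigma$ and $T\sigma+W_T$ equals $\frac12\int_0^T\e\,\mathrm{Var}(\sigma\,|\,t\sigma+W_t)dt$. Apply it conditionally on $X_0$ in Lemma \ref{lem1}. It shows that $\int_0^T\hat\chi(t)dt$ is at most twice the entropy of the limiting spin. This spin takes values in $\{0,\pm1\}$ and is nonzero with probability at most $\rho$, so its entropy is at most $\rho(n+2)$. By \eqref{Q} and \eqref{hat}, for large $n$,
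$$
\int_0^T\hat Q(t)dt\geq4n(\rho-2e^2\rho^2)-2\rho(n+2)\geq\frac32n\rho.
$$
The limit in \eqref{limit} is therefore at least $30n^3-64n^3/3-32n^2>0$. This proves \eqref{goal} and Theorem \ref{thm2}.\qed

\begin{remark}\label{rem1}
An optimal pair with $\cP(u)=S(u,q)$ also satisfies the second replica symmetric equation $u=\e\langle\sigma^2\rangle$. Indeed, \eqref{parisi} shows that $u'\mapsto\cP(u')+\beta^2(u')^2/4$ is convex. So $\cP$ is differentiable, with derivative zero, at its maximizer $u$. The function $S(\cdot,q)$ touches $\cP$ from above there, and hence $\partial_uS=\beta^2(\e\langle\sigma^2\rangle-u)/2$ vanishes.
\end{remark}

\begin{remark}
Let $\nu$ be non-random with disconnected support, as in the Ghatak-Sherrington model with any crystal field. Then both phases occur in the region $h^2\geq8\beta$. For fixed $\beta$, condition \eqref{at} holds when $h$ is large, because $\int v_0^2dx\leq2D^3$. Now fix $H>0$, take $h=\beta H$ with $\beta$ large, and suppose that an optimal pair satisfies \eqref{at}. Theorem \ref{thm1} and Remark \ref{rem1} give $0\leq\beta^2(u-q)=\beta^2\chi(0)\leq\beta$. The two sides of a gap in the support then have equal weight at some field $x_0=O(\beta)$, and $v_0$ is bounded below on $[x_0-1,x_0+1]$ uniformly in $\beta$. This interval has probability of order $1/\beta$ under the law of $X_0$, contradicting \eqref{at}. Thus $F<F_{\RS}$ for large $\beta$.

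For a single non-Ising distribution, Theorem \ref{thm1} makes no assertion when $h^2+\beta^2q<8\beta$. The example in Theorem \ref{thm2} uses two distributions. We do not know whether the conclusion of Theorem \ref{thm1}(ii) can fail in a weak field when $\nu$ is non-random.
\end{remark}

\begin{thebibliography}{99}
\footnotesize

\bibitem{AT} J.~R.~L. de Almeida and D.~J. Thouless, \emph{Stability of the Sherrington-Kirkpatrick solution of a spin glass model}, J. Phys. A \textbf{11} (1978), 983--990.

\bibitem{AC} A.~Auffinger and W.-K. Chen, \emph{The Parisi formula has a unique minimizer}, Comm. Math. Phys. \textbf{335} (2015), 1429--1444.

\bibitem{Car} P.~Carmona, \emph{High temperature Sherrington-Kirkpatrick model for general spins}, arXiv:math/0210140.

\bibitem{HBC} H.-B. Chen, \emph{On free energy of non-convex multi-species spin glasses}, arXiv:2411.13342.

\bibitem{CM} H.-B. Chen and J.-C. Mourrat, \emph{On the free energy of vector spin glasses with non-convex interactions}, arXiv:2311.08980.

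\bibitem{Chen17} W.-K. Chen, \emph{Variational representations for the Parisi functional and the two-dimensional Guerra-Talagrand bound}, Ann. Probab. \textbf{45} (2017), 3929--3966.

\bibitem{Chen21} W.-K. Chen, \emph{On the Almeida-Thouless transition line in the Sherrington-Kirkpatrick model with centered Gaussian external field}, Electron. Commun. Probab. \textbf{26} (2021), 1--9.

\bibitem{CPS} W.-K. Chen, D.~Panchenko, and E.~Subag, \emph{Generalized TAP free energy}, Comm. Pure Appl. Math. \textbf{76} (2023), 1329--1415.

\bibitem{Dav} E.~B. Davies, \emph{Explicit constants for Gaussian upper bounds on heat kernels}, Amer. J. Math. \textbf{109} (1987), 319--333.

\bibitem{GS} S.~K. Ghatak and D.~Sherrington, \emph{Crystal field effects in a general $S$ Ising spin glass}, J. Phys. C \textbf{10} (1977), 3149--3156.

\bibitem{Guerra} F.~Guerra, \emph{Broken replica symmetry bounds in the mean field spin glass model}, Comm. Math. Phys. \textbf{233} (2003), 1--12.

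\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, \emph{Mutual information and minimum mean-square error in Gaussian channels}, IEEE Trans. Inform. Theory \textbf{51} (2005), 1261--1282.

\bibitem{JT} A.~Jagannath and I.~Tobasco, \emph{Some properties of the phase diagram for mixed $p$-spin glasses}, Probab. Theory Related Fields \textbf{167} (2017), 615--672.

\bibitem{Kim} H.~Kim, \emph{On the de Almeida-Thouless transition surface in the multi-species SK model with centered Gaussian external field}, arXiv:2509.18066.

\bibitem{Lop} P.~Lopatto, \emph{Replica symmetry up to the de Almeida-Thouless line in the Sherrington-Kirkpatrick model}, arXiv:2604.11921.

\bibitem{Lop2} P.~Lopatto, \emph{Parisi measure of the Sherrington-Kirkpatrick model with external field}, arXiv:2610.00127.

\bibitem{MP} J.-C. Mourrat and D.~Panchenko, \emph{Extending the Parisi formula along a Hamilton-Jacobi equation}, Electron. J. Probab. \textbf{25} (2020), Paper No. 23.

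\bibitem{MS} J.-C. Mourrat and A.~Schertzer, \emph{On the local nature of the de Almeida-Thouless line for mixed $p$-spin glasses}, arXiv:2602.04383.

\bibitem{Pan05} D.~Panchenko, \emph{Free energy in the generalized Sherrington-Kirkpatrick mean field model}, Rev. Math. Phys. \textbf{17} (2005), 793--857.

\bibitem{Pea} K.~Pearson, \emph{Mathematical contributions to the theory of evolution, XIX: Second supplement to a memoir on skew variation}, Philos. Trans. Roy. Soc. London A \textbf{216} (1916), 429--457.

\bibitem{SK} D.~Sherrington and S.~Kirkpatrick, \emph{Solvable model of a spin-glass}, Phys. Rev. Lett. \textbf{35} (1975), 1792--1796.

\bibitem{Tal06} M.~Talagrand, \emph{The Parisi formula}, Ann. of Math. (2) \textbf{163} (2006),221--263.

\bibitem{Tal11} M.~Talagrand, \emph{Mean field models for spin glasses, Volume II}, Springer, Heidelberg, 2011.

\bibitem{Ton} F.~L. Toninelli, \emph{About the Almeida-Thouless transition line in the Sherrington-Kirkpatrick mean-field spin glass model}, Europhys. Lett. \textbf{60} (2002), 764--767.

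\end{thebibliography}
\end{document}
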